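# Lower Bounds and Actor-Critic Methods for Robust Average-Reward Reinforcement Learning and Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn a policy that is robust to $B$ simulators, which an adversary may mix state by state. This problem is equivalent to a zero-sum Markov game with $S$ states and $A\le B$ actions for the agent. For non-stationary finite-horizon games, the minimax rate is the single-agent rate with $A$ replaced by $A+B$. We prove that this fails for infinite horizons. There is an absolute constant $c>0$ such that, under the average-reward criterion with bias span $H$, every learner needs
$$\Omega\big(S(A+B)H\epsilon^{-2}\cdot\min\{S,A,1/\epsilon\}^{c}\big)$$
samples. Under discounting it needs
$$\Omega\big(S(A+B)(1-\gamma)^{-3}\epsilon^{-2}\cdot\min\{S,A,(1-\gamma)^{-1}\}^{c}\big),$$
so the lower bound of Zhang, Kakade, Başar and Yang (2020) cannot be attained. We also prove the average-reward upper bound $\tilde{\mathcal O}(S(A+B)H\epsilon^{-2}\min\{S^2,A,H/\epsilon\})$ without ergodicity. Its last term is attained by a model-free actor-critic method. For $\epsilon\le 1/H$, these results determine the overhead over the additive rate up to its exponent.

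## 1 Introduction

Reinforcement learning (RL) agents are often trained in simulation and deployed under different dynamics. Robust RL protects against this mismatch by optimizing the worst case over a set of models. For systems that run indefinitely, the natural objective is the worst-case long-run average reward.

Xu, Ganesh and Aggarwal [1] showed that $Q$-learning and actor-critic methods optimize this objective with $\tilde{\mathcal O}(\epsilon^{-2})$ samples. They assume ergodicity, one nominal simulator, and an adversary who perturbs each state-action pair separately. As they note, the last assumption excludes correlated perturbations.

We consider a basic correlated model. There are $B$ candidate simulators, and at each state the adversary chooses one mixture of them for all actions. This is an $s$-rectangular robust Markov decision process (MDP) [2]. It is also exactly a zero-sum Markov game [3].

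Estimating every simulator has a cost proportional to $SAB$. No-regret methods avoid the product $AB$ in matrix games [4], and they are minimax optimal in non-stationary finite-horizon games [5]. The analogous infinite-horizon targets are
$$
\frac{S(A+B)H}{\epsilon^2}\quad\text{(average reward)},\qquad
\frac{S(A+B)}{(1-\gamma)^3\epsilon^2}\quad\text{(discounted)}. \tag{1}
$$
The second is the lower bound of Zhang et al. [6], who left open whether it can be attained. We show that neither target can be.

### 1.1 Challenges and Contributions

A lower bound above (1) faces two obstacles. First, once the value function is known, the matrix game at each state can be solved at cost proportional to $A+B$. A hard instance must therefore force the learner to solve a typical state many times. Second, hiding a penalty in many actions does not achieve this, because the agent can dilute the penalties by randomizing. Our construction keeps only one hidden penalty relevant at each state, and makes it expensive to discover which one.

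- **The additive rate is unattainable.** Both rates in (1) fail by a polynomial factor, for every adaptive learner and with known rewards (Theorem 4.3). The factor persists as $\epsilon\to0$, so lower-order terms cannot absorb it. In particular, no bound $\tilde{\mathcal O}(S(A+B)\,\mathrm{poly}(H)\,\epsilon^{-2})$ holds. A polynomial overhead remains under uniform mixing (Corollary 4.4).
- **An actor-critic method without ergodicity.** A model-free algorithm uses $\tilde{\mathcal O}(S(A+B)H^2\epsilon^{-3})$ samples. Its analysis needs no contraction, radius restriction or distribution mismatch coefficient (Theorem 5.3).
- **The parameters that govern the overhead.** Two variants recover the $\epsilon^{-2}$ dependence at the price of a factor $A$ or $S^2$. For $\epsilon\le1/H$, the overhead over (1) is therefore $\min\{S,A,1/\epsilon\}^{\Theta(1)}$ up to logarithms (Corollary 5.4).

The exponent in our lower bound is very small, and we do not determine its optimal value.

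## 2 Related Work

For average-reward MDPs, the minimax sample complexity is $\tilde\Theta(SAH\epsilon^{-2})$ [7], and $\tilde\Theta(SAt_{\rm mix}\epsilon^{-2})$ under uniform mixing [8]. Finite-sample results for robust average-reward RL include [1, 9, 10], the minimax analysis of [11], and the weakly communicating case [12]. These works study uncertainty sets around one nominal simulator, and our lower bound does not apply to that model.

For discounted zero-sum games, Zhang et al. [6] proved an upper bound $\tilde{\mathcal O}(SAB(1-\gamma)^{-3}\epsilon^{-2})$. They showed that $AB$ is necessary when samples are drawn without knowledge of the rewards, and obtained only (1) otherwise. Optimal additive rates are known for non-stationary finite horizons [5] and for offline data that cover unilateral deviations from an equilibrium [13]. Turn-based games admit the single-agent rate [14]. We know of no earlier lower bound above (1) with known rewards.

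Our lower bound iterates a small Boolean function whose certificates are cheaper than its decision trees, an idea from query complexity [15]. The composition argument is that of Ben-David and Kothari [16]. Our upper bounds use the Prod update [17], a leave-one-out argument in the style of [18], and the elimination of candidate fixed points in the style of [19].

## 3 Setting

There are $S$ states, $A$ actions and $B$ simulators. Simulator $b$ has a known reward $r(s,a,b)\in[0,1]$ and an unknown kernel $P(\cdot|s,a,b)$. The learner may adaptively choose triples $(s,a,b)$ and receives one independent next state for each choice. It outputs a stationary randomized policy $\pi$.

The adversary chooses a distribution $\nu(\cdot|s)$ over simulators at each state. The robust average reward and the robust discounted value are
$$
g^\pi(s)=\min_\nu\lim_{T\to\infty}\frac1T\,\mathbb E^{\pi,\nu}_s\sum_{t<T}r_t,
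\qquad
V^\pi(s)=\min_\nu\mathbb E^{\pi,\nu}_s\sum_{t\ge0}\gamma^tr_t .
$$
At a given state, $\mathbb E_{\pi,b}$ denotes expectation over $a\sim\pi$ and $s'\sim P(\cdot|s,a,b)$. We define $\mathbb E_{a,\nu}$ and $\mathbb E_{\pi,\nu}$ similarly. The robust Bellman operator is
$$
(\mathbf Tv)(s)=\max_{\pi(\cdot|s)}\min_b\ \mathbb E_{\pi,b}\big[r(s,a,b)+v(s')\big].
$$

**Assumption 3.1.** There are $g^*\in\mathbb R$ and $h\in\mathbb R^S$ with $g^*+h=\mathbf Th$ and $\max h-\min h\le H$. The bound $H\ge1$ is known.

By Lemma C.1, $g^*=\max_\pi g^\pi(s)$ for every $s$.

Let $N_{\rm av}$ be the least sample budget with which some learner achieves $\min_sg^\pi(s)\ge g^*-\epsilon$, with probability at least $3/4$, on every instance satisfying Assumption 3.1. Define $N_{\rm dis}$ likewise over all discounted instances, with the requirement $V^\pi(s_0)\ge\max_{\pi'}V^{\pi'}(s_0)-\epsilon$ at a given initial state $s_0$.

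## 4 Lower Bounds

We construct a Boolean function that a Bellman equation evaluates with $n$ table lookups, but that costs a learner $1.1n$ lookups. Composing it $d$ times turns this ratio into $1.1^d$.

### 4.1 A function whose rows must be read more than once

Fix a multiple $n$ of $16$ and an integer $\zeta\in[n/16,\,n/16+16]$. A *table* is an array of bits $x(t,p)$ with $1\le t\le n$ and $0\le p<n$. A *path* is a sequence $p_0,\dots,p_n\in\{0,\dots,n-1\}$ with $p_t=p_{t-1}+x(t,p_{t-1})$. It is *balanced* if
$$
|16(p_0-\zeta)+\bar p|\le1,\qquad \bar p=\frac1n\sum_{t=0}^{n-1}p_t. \tag{2}
$$
Paths may merge but never cross, so at most one is balanced. Define
$$f(x)=p_n-p_0-n/2$$
whenever a balanced path exists and this number is $0$ or $1$.

Let $f_0$ be the identity on one bit. Let $f_\ell$ apply $f$ to the table of values of $f_{\ell-1}$ on $n^2$ blocks. Thus $f_d$ is a partial function of $n^{2d}$ bits.

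A *search problem* is a distribution over pairs of strings $(x^0,x^1)$ that differ in exactly one cell, called the *pivot*. It may include side information that is revealed for free. A searcher queries cells and sees their common value, until it queries the pivot or gives up. The problem is *$C$-hard* if every searcher satisfies
$$
\mathbb E[\text{number of queries}]\ge C\cdot\Pr[\text{the pivot is queried}].
$$

**Lemma 4.1.** For every sufficiently large multiple $n$ of $16$, there are $\zeta$ and a $1.1n$-hard search problem whose pairs satisfy $f(x^0)=0$ and $f(x^1)=1$.

*Proof sketch.* Give each row a random constant value and flip one zero on the balanced path. By (2), the position of this path depends on all rows. The searcher must read most rows once to locate the path, and then return to look for the flipped cell. ∎

From now on, $n$ and $\zeta$ are fixed absolute constants.

### 4.2 Evaluation by a Bellman equation

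We describe the game in the language of electrical networks. Given a potential $v$, a *wire* from $u$ to $w$ with resistance $\rho\ge1$ has *intake* $I=(v(u)-v(w))/\rho$ and delivers an *output* to $w$. There are two kinds of wire.

- A *plain wire* outputs $I$.
- A *step wire* has resistance one, levels $0,\dots,R-1$, and a nondecreasing map $\phi$ with increments at most $2n$. It outputs $\phi(k)$ whenever $|I-k|\le1/4$.

A *hidden wire* is a step wire with $\phi(k)=k+z_k$, where the bits $z_k$ are unknown to the learner. The *net inflow* at a node is the total output of its incoming wires minus the total intake of its outgoing wires.

For inputs $x_0,\dots,x_{W-1}$ in the domain of $f_\ell$, we define a network $G_\ell(x_0,\dots,x_{W-1})$ with a source and a sink. We say that it stores $x_k$ at address $k$.

The network $G_0$ is one hidden wire with $z_k=x_k$. For $\ell\ge1$, put $E(k)=17nk/16+\zeta$ and use four parts.

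1. The *encoder* is a step wire from the source to a node $u$, with $W$ levels and $\phi=E$.
2. The *chain* consists of $n$ networks of depth $\ell-1$ in series from $u$ to a node $w$. The $t$-th network stores block $(t,p)$ of $x_k$ at address $nk+p$.
3. The *bypass* is a plain wire from $u$ to $w$ with resistance $16n\rho_{\ell-1}$.
4. The *decoder* is a step wire from $w$ to the sink, with $2nW$ levels and $\phi(j)=\#\{0\le k<W:E(k)+n/2<j\}$.

Here $\rho_0=1$ and $\rho_\ell=1+n^2\rho_{\ell-1}+17n/16$.

**Lemma 4.2.** Let $|\theta|\le1/32$, let $k$ be an address, and let $|I-k|\le1/4$. There is a potential on $G_\ell$, continuous in $I$, such that:

1. Every inner node has net inflow $\theta$, and every step wire has intake within $1/4$ of one of its levels.
2. The intake at the source is $I$, and the output at the sink is $k+f_\ell(x_k)$.
3. The potential drop from source to sink is within $\rho_\ell$ of $\rho_\ell k$.

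*Proof sketch.* The current in the chain follows a path in the table. The bypass diverts an amount determined by the average of that path, which enforces (2). When the two currents merge, their sum depends on the path essentially only through $p_n-p_0$. ∎

### 4.3 Sample complexity

**Theorem 4.3.** There are absolute constants $c,D_0>0$ such that the following holds for $A\le B$.

(a) If $H\ge2$ and $D=\min\{S,A,1/\epsilon\}\ge D_0$, then
$$N_{\rm av}\ge c\,D^c\,\frac{S(A+B)H}{\epsilon^2}.$$

(b) If $\epsilon\le1$ and $D=\min\{S,A,(1-\gamma)^{-1}\}\ge D_0$, then
$$N_{\rm dis}\ge c\,D^c\,\frac{S(A+B)}{(1-\gamma)^3\epsilon^2}.$$

*Proof sketch.* Each node becomes a state whose matrix game has the net inflow as its value. A hidden bit records whether one of about $B/2$ simulators is slightly worse for a particular action. In case (a), reading it costs order $BH\epsilon^{-2}$ samples. A network of depth $d$ has $\mathcal O(n^d)$ states, yet evaluating it requires order $(1.1n)^d$ such bits. Independent copies fill the state space, and a near-optimal policy must reveal the values of most copies. ∎

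The complete proofs are in Appendix A.

**Corollary 4.4.** Let $A\le B$, $\epsilon\le\lambda$ and $D=\min\{S,A,1/\lambda\}\ge D_0$. Suppose that every transition leads to a fixed state with probability at least $\lambda$. Learning an $\epsilon$-optimal average-reward policy still requires $cD^cS(A+B)/(\lambda\epsilon^2)$ samples.

*Proof.* Given a discounted instance with $\gamma=1-\lambda$, restart it at $s_0$ with probability $\lambda$ at each step. The new instance has $g^\pi=\lambda V^\pi(s_0)$, and each of its samples can be simulated with at most one original sample. Apply Theorem 4.3(b) with accuracy $\epsilon/\lambda$. ∎

The dependence on the mixing time is thus superlinear, whereas it is linear for MDPs [8].

## 5 Actor-Critic

In this section $\epsilon\in(0,1]$ and $\eta=\epsilon/(100H)$. For a target $g\in[0,1]$ and a critic $v\in[0,3H]^S$, write
$$
Y_v=r(s,a,b)-g+v(s')-v(s),\qquad \psi_\pm(y)=\frac{y}{1\mp\eta y}.
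$$
The actor tests whether the target can be sustained at one state. The critic rises at the states that pass.

**Algorithm 1: Robust Average Reward Actor-Critic**

**Input:** target $g$.

1. Set $v=0$.
2. Repeat $\lfloor3H/\epsilon\rfloor$ times:
   - Run Algorithm 2 at every state with the current $v$.
   - At each state that passes, store the returned distribution as $\pi(\cdot|s)$ and increase $v(s)$ by $\epsilon$.
3. Return $\pi$ if every state has passed at least once. Otherwise reject.

**Algorithm 2: Actor Test**

**Input:** $s,v,g$ and a confidence level $\delta$.

1. Set $N=\lceil2\ln((A+B)/\delta)/(\eta\epsilon)\rceil$ and all weights $u(a)=w(b)=1$.
2. For $t=1,\dots,N$, let $\pi_t\propto u$ and $\nu_t\propto w$. Then, using independent draws:
   - For each $a$, draw $b\sim\nu_t$ and $s'$, and multiply $u(a)$ by $1+\eta Y_v$.
   - For each $b$, draw $a\sim\pi_t$ and $s'$, and multiply $w(b)$ by $1-\eta Y_v$.
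3. If $\frac1B\sum_bw(b)\le1/\delta$, pass and return $\bar\pi=\frac1N\sum_t\pi_t$. Otherwise fail.

**Actor analysis.** The functions $\psi_\pm$ charge each action only for its own variance.

**Lemma 5.1.** With probability at least $1-3\delta$, both statements hold:

1. If the test passes, then $\min_b\mathbb E_{\bar\pi,b}\,\psi_+(Y_v)\ge-\epsilon$.
2. If some $\pi$ satisfies $\min_b\mathbb E_{\pi,b}\,\psi_-(Y_v)>\epsilon$, then the test passes.

**Critic analysis.** A quadratic change of potential absorbs these variance terms.

**Lemma 5.2.**

1. If $v\in[0,3H]^S$ and $\mathbb E_{\pi,b}\,\psi_+(Y_v)\ge-4\epsilon$ for all $s,b$, then $g^\pi\ge g-9\epsilon$.
2. If $g\le g^*-5\epsilon$, there are $y\in[0,1.08H]^S$ and $\pi^*$ with $\mathbb E_{\pi^*,b}\,\psi_-(Y_y)\ge4\epsilon$ for all $s,b$.

**Theorem 5.3.** Under Assumption 3.1, Algorithm 1 with bisection on $g$ finds an $\epsilon$-optimal robust policy with probability at least $3/4$, using $\tilde{\mathcal O}(S(A+B)H^2\epsilon^{-3})$ samples. Moreover, for $A\le B$,
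$$
N_{\rm av}\le\tilde{\mathcal O}\Big(\frac{S(A+B)H}{\epsilon^2}\,\min\{S^2,\ A,\ H/\epsilon\}\Big).
$$

*Proof sketch.* When the target is attainable, all near-maximizers of $y-v$ pass. Hence $\mathcal O(H/\epsilon)$ rounds suffice. Choosing the critics by an elimination rule takes $\tilde{\mathcal O}(S^2)$ rounds, but uses exponential computation. Sampling all triples once gives the factor $A$. The details are in Appendix B. ∎

Since $H/\epsilon\le\epsilon^{-2}$ when $\epsilon\le1/H$, Theorems 4.3 and 5.3 give the following.

**Corollary 5.4.** Let $A\le B$, $H\ge2$, $\epsilon\le1/H$ and $D=\min\{S,A,1/\epsilon\}\ge D_0$. Then
$$
cD^c\ \le\ \frac{N_{\rm av}}{S(A+B)H\epsilon^{-2}}\ \le\ \tilde{\mathcal O}(D^2).
$$

## 6 Conclusion

In infinite-horizon zero-sum games, and hence in robust RL with several simulators, no learner combines the single-agent rate with a cost proportional to $S(A+B)$. The overhead is polynomial. It arises because a Bellman equation can evaluate a circular computation with fewer lookups than a sequential learner needs. The exact exponent of the overhead remains open.

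---

## A Missing Proofs for Section 4

### A.1 Proof of Lemma 4.1

**The pairs.** Let $\beta\in\{0,1\}^n$ be uniform among the strings with $n/2$ ones. Put
$$
\sigma_t=\sum_{j\le t}\beta_j,\qquad \bar\sigma=\frac1n\sum_{t=0}^{n-1}\sigma_t=\sum_j\frac{n-j}{n}\beta_j .
$$
As $\zeta$ ranges over its 17 allowed values, $16\zeta$ takes every residue modulo 17. Choose $\zeta$ so that the event
$$\mathcal E=\{\lfloor\bar\sigma\rfloor+1\equiv16\zeta \pmod{17}\}$$
has probability at least $1/17$.

Let $x^0(t,p)=\beta_t$ for all $p$. On $\mathcal E$, set
$$
p_0=\frac{16\zeta-1-\lfloor\bar\sigma\rfloor}{17},\qquad p_t=p_0+\sigma_t .
$$
For large $n$, we have $p_0\ge0$ and $p_n\le n-2$. This is a path of $x^0$, and
$$
16(p_0-\zeta)+\bar p=\bar\sigma-\lfloor\bar\sigma\rfloor-1\in[-1,0).
$$
Hence $f(x^0)=0$.

Choose $t$ uniformly among the rows with $\beta_t=0$, and obtain $x^1$ by flipping the cell $(t,p_{t-1})$. This raises $p_t,\dots,p_n$ by one and raises $\bar p$ by less than one. The new path is balanced, so $f(x^1)=1$.

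**Early queries miss the path.** Take a deterministic searcher that never gives up. Extend it so that, on every table $x^0$, it eventually queries all cells. Call a query $(t,p)$ *close* if
$$
\Big|p-\frac{16\zeta}{17}-\sum_jw_j\beta_j\Big|\le1,\qquad w_j=\mathbf 1_{j<t}-\frac{n-j}{17n}.
$$
On $\mathcal E$, every query to a cell $(t,p_{t-1})$ is close.

Fix $i\le7n/8$, and for now do not condition on $\mathcal E$. The transcript before query $i$ determines $(t,p)$ and leaves at least $n/8$ rows unread. Select $n/8$ of these rows and sort them by $w_j$. Match the $k$-th row with the $(k+n/16)$-th, for $1\le k\le n/16$. Any two weights differ by at least $1/(17n)$, so matched weights differ by at least $1/272$.

Let $Q$ count the matched pairs whose bits differ. The unread bits are exchangeable, so the selected bits have the same marginal law as $n/8$ fixed coordinates of $\beta$. Thus $\mathbb EQ\ge n/32$. The indicators of two distinct pairs have covariance $\mathcal O(1/n)$, so $\operatorname{Var}Q=\mathcal O(n)$. Chebyshev's inequality gives $Q\ge n/64$ with probability $1-\mathcal O(1/n)$.

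Condition on the transcript, on which pairs differ, and on all bits outside those pairs. The orientations of the differing pairs are then independent and uniform. By Lemma C.2, query $i$ is close with probability $\mathcal O(n^{-1/2})$.

Let $X$ count the close queries among the first $7n/8$. We have shown that $\mathbb E[X\mid\mathcal E]=\mathcal O(\sqrt n)$. At least $n/2-X$ of the $n/2$ possible pivots are queried at distinct times after $7n/8$. The average query time of a possible pivot is therefore at least $7n/8+n/4-3X$. Conditioned on $\mathcal E$, the expected cost is at least
$$
9n/8-\mathcal O(\sqrt n)>1.1n. \tag{3}
$$

**Searchers that may give up.** Consider the finite zero-sum game in which one player chooses a deterministic searcher and the other chooses one of the above pairs. The searcher pays
$$(\text{number of queries})-1.1n\cdot\mathbf 1_{\text{pivot queried}}.$$
Suppose that the value is negative. Then some randomized searcher has, on every pair, expected cost less than $1.1n$ times its success probability. Repeating it until success costs less than $1.1n$ in expectation on every pair, which contradicts (3).

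The value is thus nonnegative. By the minimax theorem, some distribution over the pairs is $1.1n$-hard. ∎

### A.2 Proof of Lemma 4.2

For $\ell=0$, take the potential drop to be $I$.

Let $\ell\ge1$, and let $p_0,\dots,p_n$ be the balanced path in the table of block values of $x_k$. Give the encoder the drop $I$, so that it outputs $E(k)$.

**The chain.** Take any $I_0$ with $|I_0-nk-p_0|\le1/4$. Apply the induction hypothesis to the first subnetwork with intake $I_0$. For $t\ge2$, apply it to the $t$-th subnetwork with intake $nk+p_{t-1}-\theta$. Shift the potentials so that they agree at the junctions.

The $t$-th subnetwork outputs $nk+p_t$, so every junction has net inflow $\theta$. The drop along the chain is
$$
V=n\rho_{\ell-1}(nk+\bar p+e),\qquad |e|\le1,
$$
where $e$ is continuous in $I_0$. The bypass therefore carries $J=(nk+\bar p+e)/16$.

**Node $u$.** Its net inflow equals $\theta$ exactly when
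$$
I_0=E(k)-J-\theta=nk+p_0-\frac{16(p_0-\zeta)+\bar p+e}{16}-\theta .
$$
By (2), the right side is within $1/8+|\theta|<1/4$ of $nk+p_0$. It is continuous in $I_0$, so the equation has a solution. Fix one, independently of $I$.

**Node $w$.** Give the decoder the intake $I_1=nk+p_n+J-\theta$, so that $w$ has net inflow $\theta$. Substituting $J=E(k)-I_0-\theta$ gives
$$
I_1=E(k)+\frac n2+f_\ell(x_k)-(I_0-nk-p_0)-2\theta .
$$
This is within $1/8+3|\theta|<1/4$ of the level $E(k)+n/2+f_\ell(x_k)$. The decoder therefore outputs $k+f_\ell(x_k)$.

**Total drop.** Using $\bar p\le n-1$, we obtain
$$
|I+V+I_1-\rho_\ell k|\le\frac14+n^2\rho_{\ell-1}+\Big(\zeta+\frac n2+\frac54\Big)\le\rho_\ell .
$$
Only the drop across the encoder depends on $I$, which gives continuity. ∎

### A.3 Proof of Theorem 4.3

Let $C_0=D_0$ be a sufficiently large absolute constant. Let $d\ge0$ be the largest integer with $C_0n^{4d}\le D$. Put
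$$M=\lfloor S/(15n^d)\rfloor,\qquad K=\lfloor B/2\rfloor .$$

#### Step 1: Wires are matrix games

For a step wire, index both the rows and the columns by its levels, and set
$$
\Phi_{kl}(I)=\phi(k)+4n\,(I-k+\tfrac14)\,\mathbf 1_{k>l}. \tag{4}
$$
Suppose $|I-j|\le1/4$. Every entry of row $j$ is at least $\phi(j)$. In column $j$, rows $k\le j$ have entry $\phi(k)\le\phi(j)$. Rows $k>j$ have entry at most $\phi(k)-2n(k-j)\le\phi(j)$. The value is therefore $\phi(j)$.

For a hidden wire, use rows $(k,e)$ with $e\in\{0,1\}$, and two kinds of column.

- For each level $l$, a *control column* has entries $k+e+4n(I-k+\frac14)\mathbf 1_{k>l}$.
- Each of $K$ *search columns* has entries $k+e$.

If $z_k=0$, one search entry in row $(k,1)$ is *marked* and lowered by $2$. If $z_k=1$, that row has no mark.

Suppose $|I-j|\le1/4$. Row $(j,z_j)$ guarantees $j+z_j$. If $z_j=1$, control column $j$ holds all rows to $j+1$. If $z_j=0$, mix control column $j$ equally with the column marked in row $(j,1)$. Against this mixture:

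- both rows of level $j$ receive $j$;
- rows of level $k<j$ receive at most $k+1\le j$;
- rows of level $k>j$ receive at most $k+1-n(k-j)\le j$.

The value is thus exactly $j+z_j$, as required.

#### Step 2: The Markov game

Take $M$ networks $G_d(x_i)$, each with the single address $0$, and let $Z_i=f_d(x_i)$. Add a *hub* $s_0$ and a *root* $o_i$ for each network. Let $y_i$ be the sink of network $i$. We assign each node a payoff matrix that depends on the potential $v$.

- At a network node, the matrix is that of its incoming step wire, if there is one. Add the output of its incoming plain wire, if there is one, and subtract the intakes of its outgoing wires. At $y_i$, also subtract $v(y_i)-v(o_i)$.
- At $o_i$, the agent chooses *pass* or *bet*. Passing pays $v(s_0)-v(o_i)$. Betting adds $\frac1{16}(v(y_i)-v(o_i)-\frac12)$ to this amount.
- At $s_0$, the payoff is $\frac1M\sum_i(v(o_i)-v(s_0))$.

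No node has two incoming step wires. Every payoff entry at a node $s$ has the form
$$
c_{ab}+\sum_{s'}q_{ab}(s')\big(v(s')-v(s)\big)-2\chi_{ab}. \tag{5}
$$
Here $\chi_{ab}$ indicates a mark, $q_{ab}\ge0$, $\sum_{s'}q_{ab}(s')\le5n$ and $|c_{ab}|\le12n^{d+1}$. Only the marks depend on the inputs.

Given parameters $\tau,\xi>0$ and $L\ge1$, make every node $s$ a state and add two states $s^+,s^-$. At $s$, the pair $(a,b)$ has reward $\frac12+\tau c_{ab}$ and moves as follows:

- to $s'$ with probability $q_{ab}(s')/(10n)$;
- to $s^\pm$ with probability $(1\mp\xi\chi_{ab})/(4L)$;
- to $s$ with the remaining probability.

State $s^\pm$ has reward $\frac12\pm\frac12$. It returns to $s$ with probability $1/L$, and otherwise stays. With $\lambda=1-\gamma$, we use the following parameters.

| Case | $\tau$ | $\xi$ | $L$ |
|---|---|---|---|
| (a) | $3000\epsilon$ | $8\tau$ | $H/2$ |
| (b) | $5000\lambda\epsilon$ | $16\tau$ | $\gamma/\lambda$ |

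For large $C_0$, all probabilities are valid and all rewards lie in $[0,1]$.

Each network has at most $2n^d$ wires, and each step wire has at most $2n^d$ levels. The game therefore has at most $3(4n^dM+1)\le S$ states, $2n^d\le A$ actions, and $2n^d+K\le B$ simulators. Pad it with duplicate actions and simulators, and with states that move to $s_0$ with reward $\frac12$.

#### Step 3: Near-optimal policies reveal most of the $Z_i$

Let $\pi_i$ be the probability that a policy $\pi$ bets at $o_i$. Define $\theta_\pi$ by
$$
32\,\theta_\pi=\frac1M\sum_i\pi_i\big(Z_i-\tfrac12-\theta_\pi\big). \tag{6}
$$
Then $|\theta_\pi|\le1/64$. Set
$$
v(s_0)=0,\qquad v(o_i)=\tfrac{\pi_i}{16}\big(Z_i-\tfrac12-\theta_\pi\big)-\theta_\pi,\qquad v(y_i)=v(o_i)+Z_i-\theta_\pi .
$$
Extend $v$ to each network by Lemma 4.2, with $\theta=\theta_\pi$ and $I=-\theta_\pi$.

The matrix at every network node and at the hub now has value $\theta_\pi$. At every root, the payoff under $\pi$ is $\theta_\pi$. Every network node is joined to its sink by a path of step wires, so $\|v\|_\infty\le8n^{2d}$.

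When $\pi_i=Z_i$ for all $i$, the choices at the roots are maximizing. Write $\theta^*$ for the corresponding solution of (6), and put $\mathrm{err}(\pi)=\frac1M\sum_i|\pi_i-Z_i|$. Subtracting the two instances of (6) gives
$$
\Big(32+\frac1M\sum_i\pi_i\Big)(\theta^*-\theta_\pi)=\frac1M\sum_i(Z_i-\pi_i)\big(Z_i-\tfrac12-\theta^*\big).
$$
Consequently,
$$
\theta^*-\theta_\pi\ge\mathrm{err}(\pi)/100. \tag{7}
$$

*Case (a).* Put $g_0=\frac23\tau\theta_\pi$, and define
$$h(s)=10n\tau v(s),\qquad h(s^\pm)=h(s)+L(\pm\tfrac12-g_0).$$
Put $h=-g_0$ on the padding states. On those states and on the states $s^\pm$, we have $r+Ph-h=\frac12+g_0$. At a node,
$$
r+Ph-h=\tfrac12+\tau\cdot(\text{payoff (5)})-\tfrac12g_0 .
$$
This also equals $\frac12+g_0$ when the payoff is $\theta_\pi$. Let the adversary play optimally in each matrix. Lemma C.1 then gives $g^\pi\le\frac12+\frac23\tau\theta_\pi$.

For $\pi_i=Z_i$, the same calculation solves the Bellman equation with $g^*=\frac12+\frac23\tau\theta^*$. The span of $h$ is at most $160n^{2d+1}\tau+L\le H$, so Assumption 3.1 holds. By (7), every $\epsilon$-optimal policy has $\mathrm{err}(\pi)\le1/20$.

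*Case (b).* Define
$$
U(s)=\frac{4\tau\theta_\pi}{5\lambda}+\frac{10n\tau}{\gamma}v(s),\qquad U(s^\pm)=\frac{U(s)}2\pm\frac1{4\lambda},\qquad V=\frac1{2\lambda}+U .
$$
The padding states are unreachable from $s_0$ and may be ignored. At $s^\pm$, we have $r+\gamma PV-V=0$. At a node,
$$
r+\gamma PV-V=\tau\cdot(\text{payoff (5)})-\tfrac54\lambda U(s).
$$
When the payoff is $\theta_\pi$, this has absolute value at most $200n^{2d+1}\lambda\tau\le\lambda\epsilon/2$. Lemma C.1 gives
$$
V^\pi(s_0)\le\frac1{2\lambda}+\frac{4\tau\theta_\pi}{5\lambda}+\frac\epsilon2,\qquad
\max_{\pi'}V^{\pi'}(s_0)\ge\frac1{2\lambda}+\frac{4\tau\theta^*}{5\lambda}-\frac\epsilon2 .
$$
By (7), the loss of $\pi$ is at least $40\epsilon\cdot\mathrm{err}(\pi)-\epsilon$. Again, every $\epsilon$-optimal policy has $\mathrm{err}(\pi)\le1/20$.

#### Step 4: One network is hard to evaluate

Compose the search problem of Lemma 4.1 with itself $d$ times, as in Lemma C.3. This gives a random pair $(x^0,x^1)$ with $f_d(x^z)=z$. Let $\mu_z$ be the law of the network $G_d(x^z)$, with each mark placed independently and uniformly among the search columns.

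Fix an integer $m\ge10$ with $1.05^{m-1}\ge n^2$. For large $C_0$, we have $m\xi\le1$. Put
$$
N=\Big\lfloor\frac{L}{m^2\xi^2}\Big\rfloor,\qquad \Lambda=2\cdot1.05^d,\qquad T_0=\frac{N(1.1n)^dK}{80\Lambda}.
$$

**Claim.** An algorithm using at most $T_0$ samples distinguishes $\mu_0$ from $\mu_1$ with advantage at most $0.1$.

*Removing partial evidence.* Consider one hidden bit and the $K$ search entries in its row. Let $\omega$ consist of the first $N$ samples from each entry. Let $\Pi_0$ be the law of $\omega$ when there is no mark. Let $\ell_j$ be the likelihood ratio of the samples at entry $j$, marked against unmarked. Then
$$
\mathbb E_{\Pi_0}\ell_j^m=\Big(1+\frac{(1+\xi)^m+(1-\xi)^m-2}{4L}\Big)^N\le\Big(1+\frac{m^2\xi^2}{2L}\Big)^N\le2 .
$$
In particular, $\mathbb E_{\Pi_0}\ell_j^2\le2$.

Let $\Pi$ be the joint law of a uniform mark $J$ and the resulting samples $\omega$. Its $\omega$-marginal has density $\frac1K\sum_j\ell_j$ with respect to $\Pi_0$. This marginal is therefore within $K^{-1/2}$ of $\Pi_0$ in total variation.

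Let $\tilde\Pi$ be $\Pi$ conditioned on the two events
$$
\ell_J\le\Lambda,\qquad \sum_j\ell_j\mathbf 1_{\ell_j\le\Lambda}\ge K/2 .
$$
The first event fails with probability $\mathbb E_{\Pi_0}[\ell_1\mathbf 1_{\ell_1>\Lambda}]\le2\Lambda^{1-m}$. In the second, the terms with $j\ne J$ are independent, with mean at least $7/8$ and variance at most $2$. It therefore fails with probability $\mathcal O(1/K)$. Moreover,
$$
\tilde\Pi(J=j\mid\omega)\le2\Lambda/K. \tag{8}
$$

Define an *ideal experiment* as follows. For each hidden bit, draw $(J,\omega)\sim\tilde\Pi$ independently, regardless of the value of the bit. Mark entry $J$ if the bit is zero. Answer the first $N$ requests at each entry from $\omega$, and all later requests from the entry's true law.

There are $n^{2d}$ hidden bits. For either $z$, the real and ideal experiments therefore differ in total variation by at most
$$
n^{2d}\big(2\Lambda^{1-m}+\mathcal O(K^{-1/2})\big)\le0.01 .
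$$

*Reduction to search.* One hidden bit now defines a search problem on $K$ cells, with pivot $J$ and side information $\omega$. The marked string represents the bit $0$, and the unmarked string represents the bit $1$.

Given $\omega$, a deterministic searcher queries cells in some fixed order. Let their conditional pivot probabilities be $\alpha_1,\dots,\alpha_q$, with partial sums $F_i$. By (8), its expected number of queries is
$$
\sum_{i\le q}(1-F_{i-1})\ge\frac K{2\Lambda}\sum_{i\le q}\alpha_i(1-F_{i-1})\ge\frac K{2\Lambda}\int_0^{F_q}(1-x)\,dx\ge\frac{K}{4\Lambda}F_q .
$$
This problem is thus $K/(4\Lambda)$-hard. By Lemma C.3, its composition with $d$ levels of Lemma 4.1 is $(1.1n)^dK/(4\Lambda)$-hard.

A searcher can simulate the ideal experiment by querying a cell only when its $(N+1)$-th sample is requested. It makes at most $T_0/N$ queries, so it queries the pivot with probability at most $1/20$. Unless it does so, the algorithm sees the same data for $z=0$ and $z=1$. The advantage in the real experiment is at most $0.05+0.02<0.1$. This proves the claim.

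#### Step 5: Many networks

Draw the bits $Z_i$ independently and uniformly, and draw network $i$ from $\mu_{Z_i}$. Suppose that a learner succeeds with probability at least $3/4$ using at most $MT_0/10$ samples. By Step 3,
$$\mathbb E\,\mathrm{err}(\pi)\le\tfrac14+\tfrac1{20}=0.3.$$

Let $T_i$ count its samples from network $i$. Build a test for $Z_i$ by simulating all other networks and running the learner. If $T_i$ is about to exceed $T_0$, stop and guess. Otherwise, answer $1$ with probability $\pi_i$.

By the claim, this test errs with probability at least $0.45$. Hence
$$
\mathbb E|\pi_i-Z_i|\ge0.45-\Pr[T_i>T_0].
$$
At most $M/10$ indices have $T_i>T_0$. Averaging over $i$ gives $\mathbb E\,\mathrm{err}(\pi)\ge0.35$, a contradiction.

Every successful learner therefore needs more than
$$
\frac{MT_0}{10}=\Omega\Big(SB\,\frac{L}{\xi^2}\,\Big(\frac{1.1}{1.05}\Big)^d\Big)
$$
samples. We have $d>\frac14\log_n(D/C_0)-1$, so the last factor is $\Omega(D^c)$ for an absolute constant $c>0$. Finally, $B\ge(A+B)/2$, and $L/\xi^2$ has order $H\epsilon^{-2}$ in case (a) and $\lambda^{-3}\epsilon^{-2}$ in case (b). ∎

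## B Missing Proofs for Section 5

On $[-5H,5H]$, the functions $\psi_\pm$ are increasing and $2$-Lipschitz. They satisfy
$$
\psi_+(y)\le y+2\eta y^2,\qquad \psi_-(y)\ge y-2\eta y^2,\qquad \frac1{1\mp\eta y}=1\pm\eta\psi_\pm(y). \tag{9}
$$

### B.1 Proof of Lemma 5.1

Let $U$ and $W$ be the averages of the weights $u$ and $w$. Given the past, round $t$ multiplies them by independent factors with means $1+\eta m_t$ and $1-\eta m_t$, where $m_t=\mathbb E_{\pi_t,\nu_t}Y_v$. Thus $UW$ is a nonnegative supermartingale. With probability at least $1-\delta$, its final value is at most $1/\delta$.

By (9), the quantities
$$
\frac{w(b)^{-1}}{\prod_t\big(1+\eta\,\mathbb E_{\pi_t,b}\,\psi_+(Y_v)\big)}
\qquad\text{and}\qquad
\frac{u(a)^{-1}}{\prod_t\big(1-\eta\,\mathbb E_{a,\nu_t}\,\psi_-(Y_v)\big)}
$$
are martingales with mean one. With probability at least $1-2\delta$, their final values are at most $B/\delta$ and $A/\delta$, respectively, for all $b$ and $a$. Assume that all these events hold.

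If the test passes, then $w(b)\le B/\delta$ for every $b$. Using $1+x\le e^x$, we get
$$\exp\big(\eta N\,\mathbb E_{\bar\pi,b}\,\psi_+(Y_v)\big)\ge(\delta/B)^2.$$
This proves the first statement.

If the test fails, then $U<1$, so $u(a)\le A$ for every $a$. With $\bar\nu=\frac1N\sum_t\nu_t$, the same calculation gives $\mathbb E_{a,\bar\nu}\,\psi_-(Y_v)\le\epsilon$ for every $a$. No $\pi$ can then satisfy the hypothesis of the second statement. ∎

### B.2 Proof of Lemma 5.2

Write $\Delta v=v(s')-v(s)$. For $w=v+8\eta v^2$, we have
$$
\Delta w=\kappa\,\Delta v+8\eta(\Delta v)^2,\qquad \kappa=1+16\eta v(s).
$$

For the first statement, note that $1\le\kappa\le1+48\eta H<2$ and $Y_v^2\le2+2(\Delta v)^2$. By (9),
$$
\kappa\,\psi_+(Y_v)\le r-g+\Delta w+56\eta H .
$$
Thus $\mathbb E_{\pi,b}[r+\Delta w]\ge g-9\epsilon$ for all $s,b$, and Lemma C.1 applies.

For the second statement, normalize $h$ to lie in $[0,H]^S$, and let $\pi^*$ attain $\mathbf Th$. Put $y=h+8\eta h^2$ and $\kappa=1+16\eta h(s)$. Since $|\Delta y|\le1.16|\Delta h|$, inequality (9) gives
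$$
\psi_-(Y_y)\ge r-g+\kappa\,\Delta h-4\eta\ge(g^*-g)+\kappa\,(r-g^*+\Delta h)-20\eta H .
$$
Under $(\pi^*,b)$, the middle term has nonnegative expectation. The remaining terms sum to at least $4\epsilon$. ∎

### B.3 Proof of Theorem 5.3

We give three procedures, each with the following two properties.

- Any returned policy satisfies $g^\pi\ge g-9\epsilon$.
- A policy is returned whenever $g\le g^*-5\epsilon$.

Bisection on $g\in[0,1]$, starting with an arbitrary policy at $g=0$, then finds a $15\epsilon$-optimal policy in $\mathcal O(\log(2/\epsilon))$ runs. Rescaling $\epsilon$ completes the proof. We take $\delta$ inverse polynomial in $S,A,B,H/\epsilon$, so that all the events used below hold together with probability at least $3/4$.

One test uses $\tilde{\mathcal O}((A+B)H\epsilon^{-2})$ samples. When $g\le g^*-5\epsilon$, let $y$ be given by Lemma 5.2. Then
$$
y(s)-v(s)\ge\max(y-v)-\epsilon\quad\Longrightarrow\quad\text{the test at }(s,v)\text{ passes}. \tag{10}
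$$
Indeed, at such a state $Y_v\ge Y_y-\epsilon$. Hence $\mathbb E_{\pi^*,b}\,\psi_-(Y_v)\ge2\epsilon$ for every $b$, and Lemma 5.1 applies.

**The factor $H/\epsilon$.** Consider Algorithm 1. After the last test that $s$ passes, its own critic value rises by exactly $\epsilon$, and no other value falls. The final critic therefore satisfies $\mathbb E_{\pi,b}\,\psi_+(Y_v)\ge-3\epsilon$ at every state that has passed. Lemma 5.2 gives the first property.

If $g\le g^*-5\epsilon$, then (10) shows that $\max(y-v)$ falls by $\epsilon$ in each round. It starts at no more than $1.08H$ and falls by at least $2H$ in total. Thus $v>y\ge0$ at the end, and every state has passed.

**The factor $S^2$.** Maintain a candidate set $\mathcal Y$, initially $(\epsilon\mathbb Z\cap[0,2H])^S$. In each round, choose $v$ to minimize
$$
\frac1{|\mathcal Y|}\sum_{y'\in\mathcal Y}\max(y'-v)+\frac1S\sum_sv(s).
$$
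This function is invariant under constant shifts and coercive modulo constants, so a minimizer exists.

Its derivative in the direction that lowers $v(s)$ is nonnegative. Hence each state $s$ maximizes $y'-v$ for at least a $1/S$ fraction of the candidates. In particular, $v$ has span at most $2H$, and we normalize $\min v=0$.

Test all states. If all pass, return the resulting policy, to which Lemma 5.2 applies. Otherwise, choose a failing state $s$ and delete every candidate $y'$ for which $s$ maximizes $y'-v$. Reject if $\mathcal Y$ becomes empty.

There are $\mathcal O(S^2\log(3H/\epsilon))$ rounds. If $g\le g^*-5\epsilon$, then (10) shows that the candidate $\epsilon\lfloor y/\epsilon\rfloor$ is never deleted. A policy is therefore returned.

**The factor $A$.** Draw $N$ samples from every triple, and use hats for empirical quantities. By (9), $e^{\pm\eta Y}\le1\pm\eta\psi_\pm(Y)$. Suppose $v$ is independent of the samples at a given triple. Chernoff's bound then gives, with probability at least $1-2\delta$,
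$$
\mathbb E\,\psi_-(Y_v)-\epsilon\le\hat{\mathbb E}\,Y_v\le\mathbb E\,\psi_+(Y_v)+\epsilon . \tag{11}
$$

Let $F(v)$ be $\hat{\mathbf T}v-g$, clipped coordinatewise to $[0,3H]$. This map is monotone, and $F(v+c)\le F(v)+c$ for $c\ge0$. Its greatest fixed point $v$ dominates every $w$ with $w\le F(w)$. If $v>0$, return a policy attaining $\hat{\mathbf T}v$. Otherwise reject.

If $g\le g^*-5\epsilon$, then (11) applied to $y$ gives $F(y+H)\ge y+H$. Thus $v\ge y+H>0$, and a policy is returned.

To handle the dependence of $v$ on the samples, let $v^{s,u}$ be the greatest fixed point of $F$ with coordinate $s$ replaced by the constant $u\in[0,3H]$. It is independent of the samples at $s$, and it has two properties.

1. We have $v^{s,v(s)}=v$. Indeed, $w=v^{s,v(s)}$ dominates $v$. Hence $F(w)\ge w$, which forces $w\le v$.
2. For $u\le u'$, we have $v^{s,u}\le v^{s,u'}\le v^{s,u}+(u'-u)$. The first inequality is monotonicity. The second holds because $v^{s,u'}-(u'-u)$ lies below its image under the map pinned at $u$.

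Apply (11) at every triple $(s,a,b)$ to all $v^{s,u}$ with $u\in\epsilon\mathbb Z\cap[0,3H]$. For the grid point just below $v(s)$, we have $|Y_v-Y_{v^{s,u}}|\le\epsilon$. Consequently,
$$\mathbb E\,\psi_+(Y_v)\ge\hat{\mathbb E}\,Y_v-4\epsilon$$
at every triple. If $v>0$, then $\hat{\mathbf T}v-g\ge v$, so the returned policy has $\hat{\mathbb E}_{\pi,b}Y_v\ge0$ for all $s,b$. Lemma 5.2 gives the first property. This procedure uses $\tilde{\mathcal O}(SABH\epsilon^{-2})$ samples. ∎

## C Some Auxiliary Lemmas for the Proofs

**Lemma C.1 (Comparison).** Let $w\in\mathbb R^S$ and $g\in\mathbb R$.

1. If $\mathbb E_{\pi,b}[r+w(s')]\ge w(s)+g$ for all $s,b$, then $g^\pi\ge g$.
2. If $\mathbb E_{\pi,b}[r+\gamma w(s')]\ge w(s)+g$ for all $s,b$, then $V^\pi\ge w+g/(1-\gamma)$.

If the reverse hypothesis holds at all states for $\pi$ against some stationary $\nu$, then the reverse conclusion holds.

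*Proof.* Sum the inequalities along a trajectory, with weights $1$ or $\gamma^t$. The terms involving $w$ telescope. ∎

**Lemma C.2 (Erdős [20]).** Let $|a_1|,\dots,|a_q|\ge a>0$, and choose independent uniform signs. For every open interval $J$ of length $2a$,
$$\Pr\Big[\sum_i\pm a_i\in J\Big]\le\binom q{\lfloor q/2\rfloor}2^{-q}\le q^{-1/2}.$$

**Lemma C.3 (Composition, following [16]).** Draw $(x^0,x^1)$ from a $C_1$-hard search problem. For each of its cells $i$, independently draw $(y_i^0,y_i^1)$ from a $C_2$-hard search problem. Then the pair
$$X^z=\big(y_i^{x^z_i}\big)_i,\qquad z\in\{0,1\},$$
with all side information revealed, is $C_1C_2$-hard.

*Proof.* The two strings differ only at the inner pivot of the block indexed by the outer pivot.

Fix a searcher. Let $\mathcal F_i$ be the event that it queries the inner pivot of block $i$. Let $q_i$ count its queries in that block, up to and including the query to that pivot.

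Condition on the outer pair and on all other blocks. Until $\mathcal F_i$ occurs, the searcher's behavior in block $i$ is that of a searcher for the inner problem. Hence $\mathbb Eq_i\ge C_2\Pr[\mathcal F_i]$.

A searcher for the outer problem can generate all inner pairs itself and simulate the given searcher. It needs to query cell $i$ only when $\mathcal F_i$ occurs. It reaches the outer pivot exactly when the simulated searcher reaches the composed pivot. Therefore
$$\sum_i\Pr[\mathcal F_i]\ge C_1\Pr[\text{the composed pivot is queried}].$$
Combining the two inequalities proves the lemma. ∎
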